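# HOW MANY FACTORS CAN THE RANKS SUPPORT? INFORMATION LOSS IN GAUSSIAN COPULA INPUT MODELS OF ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian copula factor models for dependent simulation inputs can be fitted through the ranks of the data, which removes the unknown marginals. We ask how many of the $m$ observations this costs, in Fisher information relative to the semiparametric bound, in the worst case over all dimensions and all perturbations of the dependence. Suppose the marginals are continuous, the latent noise has unit variance, and the loading vectors have length at most a fixed $s$. With at most $m^\gamma$ factors, the answer is governed by $\beta=\gamma(1-2/s^2)-2\sqrt{2\gamma}/s$. The worst-case loss is of order $\log\log m$ if $\beta<0$, it is $m^{\beta+o(1)}$ if $0\le\beta\le1$, and it is $(1-o(1))m$ if $\beta>1$. With no limit on the number of factors, ranks are asymptotically efficient uniformly over all correlation matrices with smallest eigenvalue at least $\psi$ if and only if $\psi>1/3$.

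## 1 INTRODUCTION

The inputs of a large simulation model, such as demands and prices at many sites, are often driven by common factors. Xie, Li, and Sun (2015) describe such inputs by the Gaussian copula factor model of Murray et al. (2013) and learn the dependence from the rank likelihood of Hoff (2007). They accept the resulting loss of information on the grounds of asymptotic efficiency. However, their reason for using factors is that the dimension $d$ is large relative to the sample size $m$. Their experiments include $d=m$, and their theory allows as many factors as components. It is therefore natural to ask what the ranks cost when the dimension is unrestricted, and how this cost depends on the factors.

The existing efficiency theory keeps the dimension fixed. Klaassen and Wellner (1997) treated the bivariate Gaussian copula. Hoff, Niu, and Wellner (2014) showed that the rank likelihood has the same local limit as a normal model with unknown variances, and Segers, van den Akker, and Werker (2014) constructed efficient rank-based estimators. Hoff and Basu (2026) study the corresponding information loss in regression. In high dimension, rates of convergence for rank correlation matrices are available (Liu et al. 2012, Mitra and Zhang 2014, Wegkamp and Zhao 2016), but they do not determine the fraction of information retained. Counting lost observations follows Hodges and Lehmann (1970), and a loss of order $\log\log m$ is classical for univariate normal scores tests (Bickel and van Zwet 1978).

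We make three contributions, all for continuous marginals and bounded loading vectors. First, we bound the information loss uniformly in the dimension, with no condition on the largest eigenvalue. For a fixed number of factors, the bound is $O(\log\log m)$ observations. Second, we construct input models that match the bounds, which locates two phase transitions in the number of factors. In particular, the efficiency known in fixed dimension can fail completely. Third, for arbitrary correlation matrices, we show that uniform efficiency has a sharp threshold at smallest eigenvalue $1/3$. We know of no earlier result describing these transitions.

Section 2 defines the loss and summarizes the answer. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

Let $\Lambda$ be a $(d\times k)$ loading matrix with rows $\lambda_j$, and let $H$ be an $(m\times k)$ matrix of independent standard normal factors. The latent data are
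$$Z=U+\mathbf e,\qquad U=H\Lambda^\top,$$
where $\mathbf e$ is an independent standard normal matrix. The rows $Z_{i\cdot}$ are i.i.d. $\mathrm N_d(0,\Sigma)$ with $\Sigma=I+\Lambda\Lambda^\top$. Let $\mathbf C$ be the corresponding correlation matrix. Each column $Z_j$ is observed through an unknown strictly increasing function, so the observed ranks $R=(R_1,\dots,R_d)$ are the column ranks of $Z$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_q$ for the $L^q$ norm.

Consider a smooth path of correlation matrices through $\mathbf C$ with nonzero derivative. Its semiparametric efficient score is the Gaussian score minus its projection on the scores for the $d$ marginal scales (Segers, van den Akker, and Werker 2014, Lemma 2.7 and Proposition 2.8). It has the form
$$S=\tfrac12\langle Z,ZA\rangle,\qquad A=A^\top,\qquad (A\Sigma)_{jj}=0\ \text{ for all }j.\tag{1}$$
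The efficient information per observation is $\iota=\frac12\operatorname{tr}(A\Sigma A\Sigma)>0$.

The law of $R$ does not depend on the scales, so the score of the rank likelihood is $\mathrm E[S\mid R]$. Its variance $I_R$ is the Fisher information in the ranks. The *number of observations lost* is
$$\ell=m-\frac{I_R}{\iota}=\frac{\mathrm E\operatorname{Var}(S\mid R)}{\iota}\in[0,m].\tag{2}$$
Let $L(m,k,s)$ be the supremum of $\ell$ over all $d$, all $\Lambda$ with at most $k$ columns and $\max_j|\lambda_j|\le s$, and all paths. We write $k=\infty$ when the number of factors is unrestricted.

The quantity $L$ controls all smooth performance measures at once. In any regular parametric submodel, the information matrix of the ranks is at least $m-L$ times the efficient information matrix per observation. For a differentiable function of the dependence, such as the system mean at given marginals, the information bound on the variance therefore grows by at most the factor $m/(m-L)$.

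For fixed $s>0$ and $0<\gamma<\infty$, put
$$\alpha=\frac2{s^2}+\frac{2\sqrt2}{s\sqrt\gamma},\qquad \beta=\gamma(1-\alpha).\tag{3}$$
Theorems 1 and 2 below give Table 1.

Table 1: The worst-case loss with at most $m^\gamma$ factors, as $m\to\infty$.

| Regime | Equivalent condition when $s^2>2$ | $L(m,m^\gamma,s)$ |
|---|---|---|
| $\beta<0$ | $\gamma<8s^2/(s^2-2)^2$ | $\Theta(\log\log m)$ |
| $0\le\beta\le1$ | $8s^2/(s^2-2)^2\le\gamma\le(1-\sqrt2/s)^{-2}$ | $m^{\beta+o(1)}$ |
| $\beta>1$ | $\gamma>(1-\sqrt2/s)^{-2}$ | $(1-o(1))m$ |

If $s^2\le2$, only the first regime occurs. If $s^2=8$, for example, the transitions are at $m^{16/9}$ and $m^4$ factors. The second critical exponent always exceeds 1 and tends to 1 as $s\to\infty$. Thus $O(m)$ factors preserve asymptotic efficiency for every fixed $s$, and no higher power of $m$ does so for every $s$.

The transitions come from outlying factor values. When $U_{ij}$ lies far above the rest of its column, its rank says almost nothing about its size. With few factors, other columns supply the missing information. With many factors, one such value can hide a linear combination of its whole row.

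## 3 A DIMENSION-FREE UPPER BOUND

Section 3.1 studies one ranking, Section 3.2 combines the columns, and Section 3.3 handles the outlying entries. Throughout this section $m$ is large. Constants $c$, the required size of $m$, and $o(1)$ terms depend only on $s$, $\gamma$ and fixed auxiliary exponents.

### 3.1 Quantifying the Information in One Ranking

Let $J(u)$ be the Fisher information matrix for $u$ in the ranking of $Y\sim\mathrm N_m(u,I)$. It satisfies $J(u)\mathbf 1=0$. We bound it by breaking the ranking into pairwise comparisons, an idea used for other ranking models by Hajek, Oh, and Xu (2014) and Khetan and Oh (2016).

Relabel so that $u_1\ge\dots\ge u_m$, and let $n_0=\lfloor m/16\rfloor$. Call the indices $n_0<i\le m-n_0$ the *bulk*, and give them the common value $g_i=g_*=u_{n_0+1}-u_{m-n_0}$. For $i\le n_0$, set
$$g_i=\max\Big\{g_*,\ \max_{i\le l\le n_0}(u_l-u_{2l+1})\Big\},$$
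and treat the lowest $n_0$ indices symmetrically. Define $\kappa_i(u)=\exp(g_i^2/4)$.

**Lemma 1** The matrix $J(u)$ is invertible on $\mathbf 1^\perp$, and $y^\top J(u)^{-1}y\le c\sum_i\kappa_i(u)y_i^2$ for all $y\perp\mathbf 1$.

*Proof:* Take symmetric weights $p_{il}\ge0$ with $\sum_lp_{il}\le1$. For $h\in\mathbb R^m$, put
$$T=\sum_{i<l}p_{il}(h_i-h_l)1\{Y_i>Y_l\},\qquad \mathcal E=\sum_{i<l}p_{il}e^{-(u_i-u_l)^2/4}(h_i-h_l)^2.$$
The derivative of $\mathrm ET$ in direction $h$ is $\mathcal E/(2\sqrt\pi)$. Each indicator has variance $v_{il}\le\frac12e^{-(u_i-u_l)^2/4}$, and indicators on disjoint pairs are independent. Hence
$$\operatorname{Var}T\le\sum_i\Big(\sum_lp_{il}|h_i-h_l|\sqrt{v_{il}}\Big)^2\le\mathcal E.$$
The Cramér–Rao inequality gives $h^\top J(u)h\ge\mathcal E/(4\pi)$.

Put weight $1/(2m)$ on each bulk pair. Put weight $1/6$ on the pairs $(i,2i)$ and $(i,2i+1)$ for $i\le n_0$, and on their mirror images. Shift $h$ to have mean zero on the bulk, and let $f_i=h_i/\sqrt{\kappa_i}$. The bulk pairs give $|f_{\rm bulk}|^2\le c\,\mathcal E$. For $i\le n_0$ we have $\kappa_i\ge\max(\kappa_{2i},\kappa_{2i+1})$, so
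$$|f_i|\le\frac{|f_{2i}|+|f_{2i+1}|}2+\frac{|h_i-h_{2i}|+|h_i-h_{2i+1}|}{2\sqrt{\kappa_i}}.$$
Taking Euclidean norms over $i\le n_0$ gives
$$|f_{\rm top}|\le(|f_{\rm top}|+|f_{\rm bulk}|)/\sqrt2+c\sqrt{\mathcal E}.$$
The lower tail is identical, so $|f|^2\le c\,h^\top J(u)h$. For $y\perp\mathbf 1$ it follows that $\langle y,h\rangle^2\le c\,(\sum_i\kappa_iy_i^2)\,h^\top J(u)h$ for every $h$. This proves both claims. □

Write $\kappa_{ij}=\kappa_i(U_j)$, with the original row labels, and $\nu=m^\gamma$. The next lemma also allows $\gamma=\infty$, in which case $\nu=\infty$ and $\alpha=2/s^2$.

**Lemma 2** For every $\alpha'\in(0,\alpha)$ there is a constant $t_0\ge1$ such that
$$\mathrm E\,\#\{i:\kappa_{ij}>t\}\le c\,t^{-\alpha'}\qquad\text{for all }j\text{ and }t_0\le t\le\nu.$$

*Proof:* First let $u$ be an ordered standard normal sample. Put $z_m=\sqrt{2\log m}$ and fix $\eta\in(0,1/4)$. We show that, for $g$ above a constant depending on $\eta$,
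$$\mathrm E\,\#\{i:g_i>g\}\le c\exp\{-(1-3\eta)(g^2/2+gz_m)\}.\tag{4}$$
The probability that some bulk value exceeds $\eta g$ in absolute value is at most $2^{m+1}e^{-m\eta^2g^2/32}\le e^{-m\eta^2g^2/64}$. Even after multiplication by $m$, this satisfies the bound in (4). Outside this event $g_*\le g$, and the count is at most
$$\sum_{l\le n_0}l\,1\{u_l-u_{2l+1}>g,\ u_{2l+1}\ge-\eta g\}$$
plus its mirror image.

Given $u_{2l+1}=z$, the $2l$ larger values form a normal sample conditioned to exceed $z$. Each exceeds $z+g$ with probability at most $e^{-gz-g^2/2}$. Therefore
$$\Pr(u_l-u_{2l+1}>g\mid u_{2l+1}=z)\le(4e^{-gz-g^2/2})^l.$$
The terms with $l>\log m$ contribute at most $\sum_{l>\log m}(8e^{-g^2/4})^l\le2e^{-g^2(\log m)/8}$, which satisfies (4).

For $l\le\log m$, note that the number of values above $(1-\eta)z_m$ is binomial with mean $m^{2\eta-\eta^2+o(1)}$. By the Chernoff bound, $u_{2l+1}\ge(1-\eta)z_m$ except with probability at most $e^{-m^\eta}$. These terms thus contribute at most
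$$c\,e^{-g^2/2-(1-\eta)gz_m}+c\,e^{-m^\eta-(1/2-\eta)g^2}.$$
Since $m^\eta\ge z_m^2/(2\eta)\ge gz_m-\eta g^2/2$, this proves (4).

The column $U_j$ is $|\lambda_j|\le s$ times a standard normal sample, so we apply (4) with $g=2\sqrt{\log t}/s$. For $t\le\nu$ we have $g^2/2+gz_m\ge\alpha\log t$. It remains to choose $\eta$ small. □

### 3.2 Propagating the Information Across Components

We use two standard results.

(i) If a density is proportional to $e^{-\phi}$ on an open convex set, with $\phi$ smooth and $\nabla^2\phi\succ0$, then $\operatorname{Var}f\le\mathrm E[\nabla f^\top(\nabla^2\phi)^{-1}\nabla f]$ for smooth square-integrable $f$ (Brascamp and Lieb 1976).

(ii) If a density satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, then its coordinates have nonnegative covariances (Karlin and Rinott 1980).

Let $\mathcal F=\sigma(H,R)$ and $P=I-\mathbf 1\mathbf 1^\top/m$. Define
$$\Delta=PZ-\mathrm E[PZ\mid\mathcal F],\qquad V_j=\operatorname{Cov}(\Delta_j\mid\mathcal F),\qquad D_j=P-V_j.$$
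Given $\mathcal F$, the columns $Z_j$ are independent. Each is $\mathrm N_m(U_j,I)$ restricted to an ordering cone, and its average is independent of $PZ_j$. Hence $D_j=I-\operatorname{Cov}(Z_j\mid\mathcal F)$. This is minus the Hessian of $\log\Pr(R_j\mid U_j)$ in $U_j$; see also Hoff and Basu (2026, Equation 10). In particular, $\mathrm E[D_j\mid H]=J(U_j)$.

By (i), $0\preceq D_j\preceq P$. An ordering cone is closed under $\vee$ and $\wedge$, so (ii) shows that the off-diagonal entries of $D_j$ are nonpositive. Thus $D_j$ is a weighted graph Laplacian with total weight at most 1 at each vertex.

For an $(m\times d)$ matrix $v$, let $Dv$ and $Vv$ have columns $D_jv_j$ and $V_jv_j$. On $\mathcal F$-measurable matrices, define the seminorm
$$\|y\|_*^2=\mathrm E\inf\{\langle v,Dv\rangle+|\rho\Lambda|^2:\ y=Dv+\rho\}.$$
We will use the following fact from linear algebra:
$$\langle y,h\rangle^2\le a\langle h,Dh\rangle\text{ for all }h\quad\Longrightarrow\quad y=Dv\text{ for some }v\text{ with }\langle v,Dv\rangle\le a.\tag{5}$$

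Put $\Gamma=PZA$, $W=\mathrm E[\Gamma\mid\mathcal F]$ and $a_j^2=(A\Sigma A)_{jj}$. Since $\Sigma\succeq I$,
$$\sum_lA_{jl}^2\le a_j^2,\qquad\sum_ja_j^2\le2\iota.\tag{6}$$
Finally, let $\delta_m$ be the sum of the variances of the $m$ standard normal order statistics. It is known that $\delta_m\sim\log\log m$ (Bickel and van Zwet 1978).

**Lemma 3** For each fixed $q\ge1$, we have $\|W_j^\top V_jW_j\|_q\le c\,a_j^2\delta_m$. Moreover,
$$\mathrm E\operatorname{Var}(S\mid R)\le c\,\iota\delta_m+2\|VW\|_*^2.$$

*Proof:* Let $\varepsilon_j=PZ_j-\mathrm E[PZ_j\mid R_j]$. Then $\mathrm E\operatorname{tr}V_j\le\mathrm E|\varepsilon_j|^2\le(1+s^2)\delta_m$. Sorting is 1-Lipschitz, so $|\varepsilon_j|$ is a 1-Lipschitz function of $Z_j$. Gaussian concentration gives $\||\varepsilon_j|^2\|_q\le c\,\delta_m$.

By (1), $(ZA)_j$ is independent of $Z_j$; this observation underlies Theorem 3.1 of Hoff, Niu, and Wellner (2014). Given $Z_j$, the variable $\langle\Gamma_j,\varepsilon_j\rangle$ is therefore $\mathrm N(0,a_j^2|\varepsilon_j|^2)$. Conditional independence of the columns gives
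$$\langle W_j,\varepsilon_j\rangle=\mathrm E[\langle\Gamma_j,\varepsilon_j\rangle\mid\mathcal F,Z_j]-A_{jj}\langle\Delta_j,\varepsilon_j\rangle.$$
Take variances given $\mathcal F$ and apply (i) to the last inner product, whose gradient is $\Delta_j+\varepsilon_j$. We obtain
$$W_j^\top V_jW_j\le2\,\mathrm E[\langle\Gamma_j,\varepsilon_j\rangle^2\mid\mathcal F]+8A_{jj}^2\,\mathrm E[|\varepsilon_j|^2\mid\mathcal F].$$
Jensen's inequality and (6) prove the first claim.

Let $S^\circ=\frac12\langle PZ,PZA\rangle$. The difference $S-S^\circ$ depends only on the column averages, is independent of $(S^\circ,R)$, and has variance $\iota$. Hence
$$\mathrm E\operatorname{Var}(S\mid R)=\iota+\mathrm E\operatorname{Var}(S^\circ\mid\mathcal F)+\mathrm E\operatorname{Var}\big(\mathrm E[S^\circ\mid\mathcal F]\mid R\big).\tag{7}$$
Up to an $\mathcal F$-measurable term,
$$S^\circ=\langle W,\Delta\rangle+\tfrac12\sum_jA_{jj}|\Delta_j|^2+\sum_{j<l}A_{jl}\langle\Delta_j,\Delta_l\rangle.$$
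The conditional variances of the three terms are at most $\sum_jW_j^\top V_jW_j$, $\sum_jA_{jj}^2\operatorname{tr}V_j$ and $\sum_{j<l}A_{jl}^2\operatorname{tr}V_j$. So the middle term of (7) is at most $c\,\iota\delta_m$.

For fixed $R$, the gradient of $\mathrm E[S^\circ\mid\mathcal F]$ in $H$ is $y\Lambda$, where
$$y_j=\operatorname{Cov}(Z_j,S^\circ\mid\mathcal F)=V_jW_j+\tfrac12A_{jj}\tau_j,\qquad\tau_j=\mathrm E[\Delta_j|\Delta_j|^2\mid\mathcal F].$$
The negative log density of $H$ given $R$ has Hessian form $h\mapsto|h|^2+\langle h\Lambda^\top,D(h\Lambda^\top)\rangle$. If $y=Dv+\rho$, the Cauchy–Schwarz inequality bounds $\langle y\Lambda,h\rangle^2$ by this form times $\langle v,Dv\rangle+|\rho\Lambda|^2$. By (i), the last term of (7) is at most $\|y\|_*^2$.

It remains to remove $\tau_j$. By (i), the bilinear form $\mathrm E[\langle\nabla f,\nabla g\rangle\mid\mathcal F]-\operatorname{Cov}(f,g\mid\mathcal F)$ is positive semidefinite. Applying Cauchy–Schwarz with $f=\langle h,\Delta_j\rangle$ and $g=|\Delta_j|^2$ gives
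$$\langle h,\tau_j\rangle^2\le4\operatorname{tr}V_j\cdot h^\top D_jh.$$
By (5), applied to each column, $\|y-VW\|_*^2\le\sum_jA_{jj}^2\,\mathrm E\operatorname{tr}V_j\le c\,\iota\delta_m$. □

The observed information $D_j$ can be much smaller than its mean $J(U_j)$. The next lemma lets us work with the mean.

**Lemma 4** Suppose the columns of $y$ sum to zero. Suppose also that, given $H$, each entry of $y$ is a sum of functions that each depend on at most two of $R_1,\dots,R_d$. Then $\|y\|_*^2\le c\,\mathrm E\sum_{i,j}\kappa_{ij}y_{ij}^2$.

*Proof:* Condition on $H$, so that the $R_j$ are independent. Let $\mathrm E_j$ denote averaging over $R_j$. Set
$$v_j=J(U_j)^{-1}\mathrm E_jy_j,\qquad\rho_j=y_j-D_jv_j.$$
Since $v_j$ does not depend on $R_j$, we have $\mathrm E_j\rho_j=0$. Lemma 1 gives
$$\mathrm E_j[v_j^\top D_jv_j]=v_j^\top J(U_j)v_j\le c\,\mathrm E_j\sum_i\kappa_{ij}y_{ij}^2.$$
The same bound holds for $\mathrm E_j|\rho_j|^2$, because $D_j\preceq I$ and $\kappa_{ij}\ge1$.

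Expand $\rho_j=\sum_{\mathcal I}\rho_j^{\mathcal I}$ in the orthogonal Hoeffding decomposition, indexed by subsets $\mathcal I$ of the columns. Only sets with $j\in\mathcal I$ and $|\mathcal I|\le3$ occur. Therefore
$$\mathrm E|\rho\Lambda|^2=\sum_{\mathcal I}\mathrm E\Big|\sum_{j\in\mathcal I}\rho_j^{\mathcal I}\lambda_j\Big|^2\le3s^2\sum_j\mathrm E|\rho_j|^2.$$
Averaging over $H$ completes the proof. □

### 3.3 Bounding the Overall Loss

The weights $\kappa_{ij}$ can be too heavy-tailed for a direct use of Lemma 4. In that case we use the limited number of factors to cancel the entries with the largest weights.

**Theorem 1** Fix $s>0$ and $0<\gamma<\infty$, and let $\beta$ be as in (3). For large $m$, the following hold.

(a) If $s^2<2$, then $L(m,\infty,s)\le c\log\log m$.

(b) If $\beta<0$, then $L(m,m^\gamma,s)\le c\log\log m$.

(c) If $\beta\ge0$, then $L(m,m^\gamma,s)\le m^{\beta+o(1)}$.

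*Proof:* By Lemma 3, it suffices to bound $\|VW\|_*^2$. Given $H$, the matrix $W$ is a sum of functions of one ranking each, and $V_j$ depends only on $R_j$. So Lemma 4 applies to $VW$. Also, $|V_jW_j|^2\le W_j^\top V_jW_j$.

For (a), Lemma 2 with $\gamma=\infty$ gives $\|\max_i\kappa_{ij}\|_p\le c$ for $1<p<2/s^2$. Lemmas 3 and 4, Hölder's inequality and (6) then give $\|VW\|_*^2\le c\,\iota\delta_m$.

For (b) and (c), we have $k\le\nu=m^\gamma$ and proceed in four steps.

*Step 1: bad entries and heavy rows.* Call $(i,j)$ *bad* if $\kappa_{ij}>\nu$, and let $b_j$ count the bad entries in column $j$. By the definition of $\kappa$, either $b_j\le m/8$ or the whole column is bad. Let $Q=I-\Sigma^{-1}$, so that $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le k$. Call row $i$ *heavy* if
$$\sum_{j:(i,j)\text{ bad}}Q_{jj}>\tfrac12,$$
and let $n$ count the heavy rows. All these objects depend only on $H$.

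If $n\le m/4$, let $P'$ be the orthogonal projection that sets the heavy rows to zero and centers each column over the other rows. If $n>m/4$, let $P'=0$. Put $W^1=P'W$ and $W^0=W-W^1$. Write
$$|r|_\Sigma^2=|r|^2+|r\Lambda|^2,\qquad w_j=\max_i|W_{ij}|,\qquad w_*=\max_i|W_{i\cdot}|_\Sigma.$$
When $n\le m/4$, every non-heavy row of $W^0$ is the average of the non-heavy rows of $W$. As the columns of $W$ sum to zero, this average equals $-(m-n)^{-1}\sum_{i\text{ heavy}}W_{i\cdot}$. In both cases, therefore,
$$|W^0_{ij}|\le w_j,\qquad|W^1_{ij}|\le2w_j,\qquad|W^0|_\Sigma^2\le4nw_*^2.\tag{8}$$

*Step 2: an extension.* We construct a matrix $r$ whose columns sum to zero, which agrees with $W^1$ on the bad entries, and which satisfies
$$|r|_\Sigma^2\le12\sum_jb_jw_j^2.\tag{9}$$
It will be linear in $W$, with coefficients depending only on $H$. If $P'=0$, take $r=0$.

Otherwise, let $\mathcal B$ be the space of matrices that are supported on the bad entries of non-heavy rows and sum to zero in every wholly bad column. Let $h\in\mathcal B$. In each non-heavy row, the submatrix of $Q$ indexed by the bad entries has trace at most $1/2$, so $\langle h,h\Sigma^{-1}\rangle\ge|h|^2/2$. Also,
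$$|(I-P')h|^2\le\frac{m/8}{3m/4}|h|^2=\frac{|h|^2}6.$$
Since $\Sigma^{-1}\preceq I$, it follows that $\langle h,P'h\Sigma^{-1}\rangle\ge|h|^2/3$.

Let $t\in\mathcal B$ be the restriction of $W^1$ to the bad entries. By the last inequality, there is a unique $h\in\mathcal B$ for which $r=P'h\Sigma^{-1}$ has orthogonal projection $t$ on $\mathcal B$, and $|h|\le3|t|$. Both $r$ and $W^1$ vanish on heavy rows and have zero column sums, so they agree on every bad entry. Finally, $|r|_\Sigma^2=\langle h,r\rangle=\langle h,t\rangle\le3|t|^2$, which gives (9).

*Step 3: a decomposition.* Let $D_j^{\rm bad}$ be the part of the Laplacian $D_j$ formed by the edges that touch a bad entry. Then $0\preceq D_j^{\rm bad}\preceq D_j$, and
$$|D^{\rm bad}W|^2\le\langle W,D^{\rm bad}W\rangle\le4\sum_jb_jw_j^2.\tag{10}$$
By (5), $\|D^{\rm bad}W\|_*^2\le\mathrm E\langle W,D^{\rm bad}W\rangle$. Since $VW=W-DW$,
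$$VW=y'+r+W^0-D^{\rm bad}W,\qquad y'=W^1-r-(D-D^{\rm bad})W.\tag{11}$$
Taking $v=0$ in the seminorm gives $\|r\|_*^2\le\mathrm E|r|_\Sigma^2$, and likewise for $W^0$.

The matrix $y'$ satisfies the hypotheses of Lemma 4 and vanishes on the bad entries. Hence $\|y'\|_*^2\le c\,\mathrm E\sum_{i,j}\kappa'_{ij}(y'_{ij})^2$, where $\kappa'_{ij}=\min(\kappa_{ij},\nu)$. Fix $\alpha'\in(0,\alpha)$ with $\alpha'\ne1$ and take $\theta\in[t_0,\nu]$. Put
$$K_j=\max_i\kappa'_{ij},\qquad T_j=\sum_i\kappa'_{ij}1\{\kappa_{ij}>\theta\}\ge\nu b_j.$$
Then $\sum_{i,j}\kappa'_{ij}(W^0_{ij})^2\le\theta|W^0|^2+\sum_jT_jw_j^2$. Substituting $y'=VW-r-W^0+D^{\rm bad}W$ in the weighted sum and using (8)–(11), we obtain
$$\|VW\|_*^2\le c\,\mathrm E\Big[\sum_jK_jW_j^\top V_jW_j+\theta nw_*^2+\sum_jT_jw_j^2\Big].\tag{12}$$

*Step 4: expectations.* We have $n\le2\sum_jQ_{jj}b_j$ and $\operatorname{tr}Q\le\nu$. For $p>1$ with $p\ne\alpha'$, Lemma 2 and integration of its tail bound give
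$$\mathrm En\le c\nu^{1-\alpha'},\qquad\mathrm ET_j\le c(\theta^{1-\alpha'}+\nu^{1-\alpha'}),\qquad\mathrm EK_j^p\le c(1+\nu^{p-\alpha'}).$$
The matrix $\Gamma$ is Gaussian, with $\mathrm E\Gamma_{ij}^2\le a_j^2$ and $\mathrm E|\Gamma_{i\cdot}|_\Sigma^2\le2\iota$. By Jensen's inequality, for each fixed $q$,
$$\|w_j^2\|_q\le c\,a_j^2m^{1/q},\qquad\|w_*^2\|_q\le c\,\iota m^{1/q}.$$
Apply Hölder's inequality with exponent $p$, together with Lemma 3, to the first term of (12). For the other two terms, use $n\le m$, $T_j\le m\nu$ and Hölder's inequality with arbitrarily large $q$. The result is
$$\|VW\|_*^2/\iota\le c\,\delta_m(1+\nu^{1-\alpha'/p})+m^{o(1)}\big(\theta\nu^{1-\alpha'}+\theta^{1-\alpha'}\big).$$

If $\beta<0$, then $\alpha>1$. Choose $1<p<\alpha'<\alpha$ and $\theta=m^\eta$ with $0<\eta<\gamma\min(1,\alpha'-1)$. The right side is $O(\delta_m)$, which proves (b).

If $\beta\ge0$, choose $\theta=t_0$, with $\alpha'$ arbitrarily close to $\alpha$ and $p$ arbitrarily close to 1. Since $\nu^{1-\alpha}=m^\beta$, this proves (c). □

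For every $s$, we have $\beta<0$ when $\gamma$ is small. Part (b) therefore covers any fixed number of factors.

## 4 LEAST FAVORABLE INPUT MODELS

We now show that Theorem 1 is sharp. The main example has $k$ groups of inputs whose group effects nearly cancel, and the parameter is the variance of the latent total. All paths in this section stay inside the factor model.

**Theorem 2** Fix $s>0$ and $0<\gamma<\infty$.

(a) As $m\to\infty$, $L(m,1,s)\ge(2-o(1))\log\log m$.

(b) As $m\to\infty$, $L(m,m^\gamma,s)\ge m^{\beta-o(1)}$ if $0\le\beta\le1$, and $L(m,m^\gamma,s)/m\to1$ if $\beta>1$.

(c) For every $m\ge2$ with $s^2>2(m-1)/m$, we have $L(m,\infty,s)=m$.

*Proof:* Part (a) is the classical normal scores calculation. Take $d=2$ and $\Lambda=(s,t)^\top$ at $t=0$. After normalization, $\iota=1$ and the rank score is $\sum_i\zeta_{R_{i1}}\zeta_{R_{i2}}$, where the $\zeta_i$ are the expected normal order statistics. Since $\sum\zeta_i=0$ and $\sum\zeta_i^2=m-\delta_m$, its variance is $(m-\delta_m)^2/(m-1)$. Thus $\ell=2\delta_m-1+o(1)$.

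We prove (b) and (c) together. In (b), let $k=\lfloor m^\gamma\rfloor$ and $m\to\infty$. In (c), fix $m$ and let $k\to\infty$.

*The model.* Use $k$ blocks of $B=k\lceil\log^4k\rceil$ components, so that $d=kB$. Give every component in block $b$ the loading vector
$$s(e_b-\mathbf 1/k)+t\mathbf 1/k,$$
where $e_b$ is the $b$th unit vector, and vary $t$ around $B^{-1/2}$. Its squared length is $s^2(1-1/k)+t^2/k\le s^2$.

Only one eigenvalue of $\Sigma$ varies, namely $1+Bt^2$, with eigenvector $u=\mathbf 1/\sqrt d$. Parametrize the path by the logarithm of this eigenvalue, which equals $\log2$ at the base point. Then (1) holds with $A=uu^\top/2-\Sigma^{-1}/d$. Indeed, the second term is a scale correction, and $A\Sigma=uu^\top-I/d$ has zero diagonal. Hence $\iota=(1-1/d)/2$ and
$$S=\sum_iS_i,\qquad S_i=\tfrac12\big\{(Z_{i\cdot}u)^2/2-Z_{i\cdot}\Sigma^{-1}Z_{i\cdot}^\top/d\big\}.$$

Let $z_{ib}$ be the average of row $i$ over block $b$. For $j$ in that block, let $\rho_{ij}=Z_{ij}-z_{ib}$. These residuals are independent of the averages. With $\sigma^2=s^2+1/B$, we may write
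$$z_{ib}=\sigma\omega_{ib}-(\sigma-\sqrt{2/B})\,\bar\omega_i,$$
where the $\omega_{ib}$ are i.i.d. standard normal and $\bar\omega_i$ is their row average. Regressing $z_{ib}$ on the other averages in its row gives $z_{ib}=\mu_{ib}+\sqrt v\,G_{ib}$, where $G_{ib}$ is standard normal and
$$v^{-1}=\frac{1-1/k}{\sigma^2}+\frac B{2k}.$$
With the other averages and the residuals fixed, $S_i$ is a quadratic in $G_{ib}$. Its leading coefficient is $\frac12\{vB/(2k)-1/d\}\to\frac12$.

*Hidden averages.* Put $g=2\sqrt{\log B}$ and $\epsilon=1/\log k$. Let $y=\sigma\sqrt{2\log m}$ in (b) and $y=-g/m$ in (c). In both cases let $x=y+g$.

For each row $i$, select the first block $b$, if there is one, with $z_{ib}>x$ and $z_{i'b}\le y$ for all $i'\ne i$. Call the selected average *hidden* if also
$$x+\rho_{ij}>Z_{i'j}\qquad\text{for all }j\text{ in block }b\text{ and all }i'\ne i.\tag{13}$$
Let $\mathcal G$ reveal the residuals, the positions of the hidden averages, and the values of all other averages.

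Moving hidden averages within $(x,\infty)$ changes neither the set of hidden positions nor any rank. So $R$ is $\mathcal G$-measurable. Each row has at most one hidden average. Given $\mathcal G$, these averages are therefore independent, with laws $\mathrm N(\mu_{ib},v)$ restricted to $(x,\infty)$.

Suppose $z_{ib}$ is hidden and $\mu_{ib}\ge x+\epsilon$. Then $G_{ib}$ is truncated from below at a point no larger than $-\epsilon/\sqrt v\le-(\log k)/\sqrt2$. Its first four moments converge uniformly to those of a standard normal. The variance of $G_{ib}^2$ left after regression on $G_{ib}$ thus tends to 2, and $\operatorname{Var}(S_i\mid\mathcal G)\ge\frac12-o(1)$.

Let $\pi_k$ be the probability that row 1 has such a hidden average. Since $\mathrm E\operatorname{Var}(S\mid R)\ge\mathrm E\operatorname{Var}(S\mid\mathcal G)$, Equation (2) and exchangeability of the rows give
$$\ell\ge(1-o(1))\,m\pi_k.\tag{14}$$

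*The probability of hiding.* Define the events
$$F_b^+=\{\sigma\omega_{1b}>x+3\epsilon,\ \max_{i>1}\sigma\omega_{ib}\le y-\epsilon\},$$
$$F_b^-=\{\sigma\omega_{1b}>x-\epsilon,\ \max_{i>1}\sigma\omega_{ib}\le y+\epsilon\},$$
with probabilities $p_+$ and $p_-$. Events for different blocks are independent. We have $\epsilon(x+|y|)\to0$, and in (b) both conditions on the maximum have probability tending to 1. The normal tail formula therefore gives $p_+/p_-\to1$.

Discard the event that $\max_i\sigma|\bar\omega_i|>\epsilon$ or $\max_b\sqrt v\,|G_{1b}|>\epsilon$. Its probability is at most
$$r_k=2me^{-k\epsilon^2/(2\sigma^2)}+2ke^{-(\log k)^2/4},$$
which decays faster than every power of $k$. On the remaining part of
$$F_b^+\cap\bigcap_{b'<b}(F_{b'}^-)^c,\tag{15}$$
row 1 selects block $b$ and $\mu_{1b}\ge x+\epsilon$. Moreover, (13) holds unless $\rho_{ij}-\rho_{1j}\ge g+\xi_i$ for some $i>1$ and some $j$ in the block, where $\xi_i=y-\epsilon-\sigma\omega_{ib}\ge0$.

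We check that, given (15), such a crossing has probability $o(1)$. The residual differences are centered normal with variance at most 2 and are independent of $\omega$. In (c), a union bound gives $mB\{1-\Phi(\sqrt{2\log B})\}\to0$. In (b), the conditional density of $\xi_i$ at $\xi\ge0$ is at most $(c/m)e^{\xi\sqrt{2\log m}/s}$, while $B\{1-\Phi((g+\xi)/\sqrt2)\}\le e^{-\xi\sqrt{\log B}}$. The union bound is then at most
$$c\int_0^\infty\exp\{-\xi(\sqrt{\log B}-\sqrt{2\log m}/s)\}\,d\xi\to0,$$
because $\beta\ge0$ implies $\gamma>8/s^2$.

The events (15) are disjoint. Summing over $b$ gives
$$\pi_k\ge(1-o(1))\{1-(1-p_-)^k\}-r_k.$$
In (b), $p_-=m^{-(1+\sqrt{2\gamma}/s)^2+o(1)}$, so $kp_-=m^{\beta-1+o(1)}$. Hence $\pi_k\ge m^{\beta-1-o(1)}$ if $\beta\le1$, and $\pi_k\to1$ if $\beta>1$.

In (c), $x^2+(m-1)y^2=g^2(m-1)/m$, so $p_-=k^{-2(m-1)/(ms^2)+o(1)}$. Thus $kp_-\to\infty$ and $\pi_k\to1$. Equation (14) and $\ell\le m$ finish both parts. □

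The two theorems also settle the question when no factor structure is imposed.

**Corollary 1** For $0<\psi<1$, let $e(m,\psi)$ be the infimum of the efficiency $I_R/(m\iota)$ over all dimensions, all correlation matrices $\mathbf C\succeq\psi I$, and all paths. If $\psi>1/3$, then
$$e(m,\psi)=1-\Theta\Big(\frac{\log\log m}m\Big)\qquad\text{as }m\to\infty.$$
If $\psi\le1/3$, then $e(m,\psi)=0$ for every $m\ge2$.

*Proof:* Put $s^2=1/\psi-1$. If $\mathbf C\succeq\psi I$, then $\mathbf C/\psi-I=\Lambda\Lambda^\top$ for some $\Lambda$ with $|\lambda_j|=s$. Conversely, $\max_j|\lambda_j|\le s$ implies $\mathbf C\succeq\psi I$. Hence $e(m,\psi)=1-L(m,\infty,s)/m$. Apply Theorems 1(a), 2(a) and 2(c). □

The example of Xie, Li, and Sun (2015) has all correlations equal to $0.6$, so its smallest eigenvalue is $0.4$. There the ranks lose $O(\log\log m)$ observations in every direction, however many sites are included.

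## 5 CONCLUSION

For continuous marginals and bounded loading vectors, a large dimension alone does not make ranks inefficient. Their worst-case cost is determined by the number and strength of the factors, and it ranges from order $\log\log m$ observations to the whole sample.

These results concern Fisher information for the dependence. They do not establish the coverage of credible intervals in growing dimension, and they do not account for the effect of estimated marginals on the simulation output. The leading constant in the $\log\log m$ regime and the finer behavior at $\beta=0$ and $\beta=1$ remain open.
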